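# Optimal Regret of Primal-Dual Splitting for Online Learning with Composite Regularizers and Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization with two fixed regularizers, $h(x)$ and $g(Fx)$. In each round the learner may take one proximal step for each of $h$ and $g$ and one product with each of $F$ and $F^\top$. Let $G$ and $H$ be the Lipschitz bounds of the losses and of the composed regularizer, let $D$ be the radius of the domain, and let $B=\max\{1,H/G\}\le T$. The subgradient method has regret $O(GDB\sqrt T)$. We prove that the dimension-free minimax regret is $\Theta(GD\sqrt{BT})$, and that it is $\Theta(G^2\mu^{-1}B\log(eT/B))$ for $\mu$-strongly convex losses. We also determine both rates for i.i.d. losses, where the cost of splitting is additive. A single-loop method attains all four rates, and the lower bounds hold for randomized learners with unlimited memory. As a consequence, we settle the trade-off between regret and cumulative violation for first-order online learning under fixed linear constraints. For every $c\in[1/2,1)$, the smallest violation compatible with regret $O(T^c)$ is $\Theta(T^{1-c})$.

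## 1 Introduction

This paper concerns online convex optimization in which the decision $x_t\in\mathcal X\subset\mathbb R^d$ of round $t$ is charged a loss and two regularization terms:

$$f_t(x_t)+h(x_t)+g(Fx_t). \tag{1}$$

The convex loss $f_t$ is revealed after $x_t$ is chosen. The convex functions $h$ and $g$ and the matrix $F\in\mathbb R^{m\times d}$ are fixed. With $r(x)=h(x)+g(Fx)$, the regret is

$$R_T=\sum_{t=1}^T\big[f_t(x_t)+r(x_t)\big]-\min_{u\in\mathcal X}\sum_{t=1}^T\big[f_t(u)+r(u)\big]. \tag{2}$$

Model (1) includes the generalized and graph-guided Lasso, total variation, and the overlapping group Lasso. Let $G$ be the Lipschitz constant of the losses, and let $H$ be $\|F\|$ times that of $g$. Often $H\gg G$. For instance, if $g$ is an $\ell_1$ penalty on the edges of a graph, then $H$ grows at least like the square root of the number of edges.

Composite mirror descent [7] has regret $O(GD\sqrt T)$ on a domain of radius $D$, whatever the value of $H$. It needs the proximal mapping of $r$, which is itself a nontrivial optimization problem. Splitting methods avoid this problem by using only the separate proximal mappings of $h$ and $g$ and products with $F$ and $F^\top$. In stochastic optimization this costs little, since $H$ can be confined to an $O(HD/T)$ term of the error [4, 28].

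Much less is known for adversarial losses. The main bounds for online ADMM [22] evaluate $g$ at an auxiliary variable that differs from $Fx_t$, and control the residual separately. For the regret (2), we know of no bound with splitting oracles that improves on the subgradient method. That method gives $O((G+H)D\sqrt T)$, and $O((G+H)^2\mu^{-1}\log T)$ for strongly convex losses.

A related gap concerns constraints. Mahdavi, Jin and Yang [12] proposed to avoid projections by tolerating some violation of fixed constraints, and left lower bounds as an open question. Suppose that the constraints are linear, that violations in different rounds cannot cancel, and that no regularity condition is imposed. The best first-order guarantee known to us is then regret $O(\sqrt T)$ with violation $O(\sqrt T\log T)$ [18].

**Our contribution:** We close both gaps up to absolute constants. Let $B=\max\{1,H/G\}\le T$ and $\Lambda=\log(eT/B)$. With one call to each splitting oracle per round, the minimax regret over all dimensions has the following order.

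| Losses | Adversarial | I.i.d. |
|---|---|---|
| Convex | $GD\sqrt{BT}$ | $GD\big(\sqrt T+B\sqrt\Lambda\big)$ |
| $\mu$-strongly convex | $\dfrac{G^2}{\mu}B\Lambda$ | $\dfrac{G^2}{\mu}(B+\Lambda)$ |

In the adversarial column, the factors $B$ and $B^2$ of the subgradient method are replaced by their square roots. The lower bounds show that the additive cost seen in stochastic optimization is unattainable against an adversary.

For linear constraints we obtain the entire regret–violation frontier. If the constraints have a Slater ratio $\kappa$, we also show that the optimal regret with no violation is $\Theta(GD\sqrt{\kappa T})$.

**Related work:** One line of work concerns smoothing and acceleration. Our iteration is the scheme of Auslender and Teboulle [3] applied to a Nesterov smoothing [16], with a varying smoothing parameter as in [20]. What is new is its analysis against an adversary, with constant momentum. Our i.i.d. analysis uses the anytime online-to-batch argument of [6]. Summing the errors of the methods in [4, 28] already gives an additive term $HD\log T$. In the convex i.i.d. case our contribution is therefore the factor $\sqrt\Lambda$ and the proof that it is necessary.

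A second line concerns long-term constraints. Yu and Neely [26] bound the *signed* sum of violations by a constant under Slater's condition. Yuan and Lamperski [27] study violations that cannot cancel, and obtain regret $O(T^c)$ with violation $O(T^{1-c/2})$ for $c\ge1/2$. The methods of [25, 8] achieve smaller violation, but in every round they minimize a function that contains the constraint itself.

Sinha and Vaze [18] allow time-varying constraints. We borrow their idea of paying for a growing penalty with negative regret. Their later first-order trade-off [19] assumes smooth constraint functions, which excludes the distance to a set. Methods that stay feasible by rescaling or by Polyak steps [13, 10] have dimension-free bounds that are at least linear in a Slater-type ratio. In [14] that ratio is moved to a lower-order term, at the price of dependence on the dimension.

A third line concerns oracle lower bounds. Offline bounds for matrix products and proximal oracles appear in [17, 24]. They also apply to i.i.d. losses, so they cannot give our adversarial rates. Our treatment of randomized queries follows the block Krylov viewpoint of Chewi et al. [5]. The minimax regret with a linear minimization oracle was recently determined in [23, 2].

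The closest phenomenon occurs in decentralized online learning. There, Wan et al. [21] combine blocking with accelerated gossip, and prove a nearly matching lower bound from the delay imposed by the network. Delayed feedback is likewise known to cost a factor against an adversary and an additive term for stochastic losses [11]. In our problem the learner sees each loss immediately, and the delay comes from computation.

## 2 Problem Set-Up and Methods

Norms are Euclidean for vectors and spectral for matrices, unless marked otherwise.

**Assumption 1.** The set $\mathcal X$ is closed and convex, contains $0$, and satisfies $\|x\|\le D$ for all $x\in\mathcal X$. The function $h$ is closed and convex with domain $\mathcal X$, and $h\ge0=h(0)$.

**Assumption 2.** We have $\|F\|\le1$. The function $g:\mathbb R^m\to\mathbb R$ is convex and $H$-Lipschitz, and $g\ge0=g(0)$.

The condition $\|F\|\le1$ is a normalization, obtained by rescaling $g$. Every norm penalty is minimized at the origin.

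**Assumption 3.** For some $\mu\ge0$, each $f_t$ has at every $x\in\mathcal X$ a subgradient $f_t'(x)$ with $\|f'_t(x)\|\le G$ and

$$f_t(u)\ge f_t(x)+\langle f_t'(x),u-x\rangle+\tfrac\mu2\|u-x\|^2\qquad\text{for all }u\in\mathcal X.$$

If $\mu>0$, then $\mu\|x\|^2\le\langle f_t'(x)-f_t'(0),x\rangle\le2G\|x\|$ on $\mathcal X$. In that case we always take $D=2G/\mu$.

When the losses are i.i.d. with finite mean $f$, we put $\Phi=f+r$ and use the pseudo-regret

$$\bar R_T=\sum_{t=1}^T\Big(\mathbb E\,\Phi(x_t)-\min_{\mathcal X}\Phi\Big).$$

We assume $B\le T$. For larger $H$, always playing $0$ has regret at most $GDT$, or $G^2T/(2\mu)$ if $\mu>0$. Our lower bounds for $H=GT$ show that this is optimal in order.

Write $\operatorname{prox}_{\delta g}(w)=\arg\min_v\{g(v)+\|v-w\|^2/(2\delta)\}$.

**Algorithm 1: Online Primal-Dual Splitting with Momentum.**

*Initialize* $x_1=z_1=0$. *For* $t=1,2,\dots$, play $x_t$, set $s_t=f_t'(x_t)-\mu x_t$, and compute

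$$y_t=x_t+\frac{z_t-x_t}{b_t},\qquad \lambda_t=\frac{Fy_t-\operatorname{prox}_{\delta_tg}(Fy_t)}{\delta_t}, \tag{3}$$

$$z_{t+1}=\arg\min_z\Big\{\langle s_t+F^\top\lambda_t,z\rangle+h(z)+\frac\mu2\|z\|^2+\frac{\|z-z_t\|^2}{2\eta_t}\Big\}, \tag{4}$$

$$x_{t+1}=x_t+\frac{z_{t+1}-x_t}{b_t}. \tag{5}$$

The components of the method are as follows.

1. **Dual step.** The multiplier $\lambda_t$ is computed at the look-ahead point $y_t$. This takes one product with $F$ and one proximal step for $g$.

2. **Primal step.** After completing the square, (4) takes one product with $F^\top$ and one proximal step for $h$.

3. **Momentum.** We use $b_t=B$ for adversarial losses and $b_t=B+t/2$ for i.i.d. losses. A larger $b_t$ permits less smoothing of $g$, but makes $x_t$ lag further behind $z_t$.

4. **Step sizes.** We set $\eta_t=1/(\alpha+\mu t)$ and $\delta_t=2\eta_t/b_t$. If $\mu>0$, then $\alpha=\mu B$. If $\mu=0$, then $\alpha=3G\sqrt{BT}/D$ for adversarial losses and $\alpha=G\sqrt{T+B^2\Lambda}/D$ for i.i.d. losses.

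## 3 Main Result

Assumptions 1–3 are in force throughout. The first theorem covers arbitrary losses, including adaptively chosen ones.

**Theorem 1.** Algorithm 1 with $b_t=B$ satisfies

$$R_T\le4GD\sqrt{BT}\quad\text{if }\mu=0,\qquad\qquad R_T\le\frac{42\,G^2B\Lambda}{\mu}\quad\text{if }\mu>0.$$

The same bounds hold for the regret of every initial segment of the $T$ rounds.

For i.i.d. losses, increasing the momentum makes the cost of splitting additive.

**Theorem 2.** For i.i.d. losses, Algorithm 1 with $b_t=B+t/2$ satisfies

$$\bar R_T\le15\,GD\sqrt{T+B^2\Lambda}\quad\text{if }\mu=0,\qquad\qquad \bar R_T\le\frac{G^2}{\mu}(62B+18\Lambda)\quad\text{if }\mu>0.$$

In all our lower bounds the learner may be randomized, may use unlimited memory and arithmetic, and sees the whole function $f_t$ after round $t$.

**Theorem 3.** Let $k\ge1$ be an integer, and suppose that $B_k=\max\{1,H/(kG)\}\le T$. Consider a learner of either of the following kinds:

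1. it knows $h$ and $g$, and accesses $F$ through at most $k$ products with $F$ or $F^\top$ per round;
2. it knows $h$ and $F$, and accesses $g$ through at most $k$ value or proximal queries per round.

For each of the four settings in the table of Section 1, there is an instance on which the expected regret is at least an absolute constant times the corresponding entry, with $B$ replaced by $B_k$ throughout. For i.i.d. losses this refers to the pseudo-regret. The adversary is oblivious, and the dimension is polynomial in $k$ and $T$.

Thus Theorems 1 and 2 cannot be improved by any constant number of calls per round. Remark 8 below attains the two adversarial lower bounds for every $k$.

We next consider a constraint $Fx\in\mathcal Z$, where $\mathcal Z$ is a known closed convex set containing $0$. This covers linear equalities, linear inequalities and conic constraints with a known feasible point. Let $\mu=0$, and define

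$$R_T^{\rm c}=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal X,\,Fu\in\mathcal Z}\sum_{t=1}^Tf_t(u),\qquad V_T=\sum_{t=1}^T\operatorname{dist}(Fx_t,\mathcal Z).$$

The algorithms in the next two theorems use, per round, three products, two projections onto $\mathcal Z$ and one projection onto $\mathcal X$.

**Theorem 4.**

(a) For every $B\in[1,T]$, there is an algorithm with $R_T^{\rm c}\le4GD\sqrt{BT}$ and $V_T\le18D\sqrt{T/B}$.

(b) Let $L\in[1,T]$ be an integer. Suppose that a learner makes at most $k$ products per round and has $\mathbb ER_T^{\rm c}\le GD\sqrt{LT}/8$ on all instances with $\mathcal Z=\{0\}$. Then on one of these instances

$$\mathbb EV_T\ge\frac{D}{32k}\sqrt{T/L}.$$

Taking $B$ and $L$ of order $T^{2c-1}$ gives the frontier stated in the abstract. Under a Slater condition, violation can be avoided entirely.

**Theorem 5.** Let $\kappa\in[1,T]$, and suppose that $\mathcal Z$ contains the ball of radius $D/\kappa$ about $0$. There is an algorithm with $V_T=0$ and $R_T^{\rm c}\le4GD\sqrt{\kappa T}$. Conversely, every learner that makes at most $k$ products per round and always plays feasible points has $\mathbb ER_T^{\rm c}=\Omega\big(GD\sqrt{\max\{1,\kappa/k\}\,T}\big)$ on some such instance.

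## 4 Proof

We begin with the lemma behind all the upper bounds. Let

$$g_\delta(w)=\min_v\Big\{g(v)+\frac{\|v-w\|^2}{2\delta}\Big\}=\max_{\|\lambda\|\le H}\Big\{\langle\lambda,w\rangle-g^*(\lambda)-\frac\delta2\|\lambda\|^2\Big\}$$

be the Moreau envelope of $g$, and put $g_0=g$. For $\delta>0$, the envelope is convex, and its gradient $(w-\operatorname{prox}_{\delta g}(w))/\delta$ is $1/\delta$-Lipschitz. The two formulas give

$$g_\delta\ge0=g_\delta(0),\qquad 0\le g_{\delta'}-g_\delta\le\tfrac12(\delta-\delta')H^2\quad\text{for }0\le\delta'\le\delta. \tag{6}$$

We move the strongly convex part of the loss into the regularizer by setting

$$\tilde f_t=f_t-\tfrac\mu2\|\cdot\|^2,\qquad\tilde h=h+\tfrac\mu2\|\cdot\|^2,\qquad\psi=\tilde h+g\circ F,\qquad\psi_t=\tilde h+g_{\delta_t}\circ F.$$

Then $\tilde f_t+\psi=f_t+r$, and $s_t$ is a subgradient of $\tilde f_t$ at $x_t$. Its norm is at most $\tilde G=G+\mu D$, which equals $G$ if $\mu=0$ and $3G$ otherwise. For all our parameter choices, $\delta_t$ is nonincreasing, $1\le b_t\le b_{t+1}\le b_t+1$, and $1/\eta_{t+1}=1/\eta_t+\mu$.

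**Lemma 6.** For every $u\in\mathcal X$ and every $t$,

$$
\begin{aligned}
&b_t\psi_t(x_{t+1})-(b_t-1)\psi_t(x_t)-\psi_t(u)+\langle s_t,z_{t+1}-u\rangle\\
&\qquad\le\frac{\|u-z_t\|^2}{2\eta_t}-\frac{\|u-z_{t+1}\|^2}{2\eta_{t+1}}-\frac{\|z_{t+1}-z_t\|^2}{4\eta_t}.
\end{aligned}\tag{7}
$$

Moreover,

$$\sum_{t=1}^T\big[b_t\psi(x_{t+1})-(b_t-1)\psi(x_t)-\psi(u)+\langle s_t,z_t-u\rangle\big]\le\mathcal A, \tag{8}$$

where

$$\mathcal A=\frac{D^2}{2\eta_1}+\eta_1H^2+\sum_{t=1}^T\eta_t\Big(\tilde G^2+\frac{H^2}{b_t}\Big).$$

*Proof.* Let $\phi=g_{\delta_t}\circ F$. By (3), its linearization at $y_t$ is $\bar\phi(x)=\phi(y_t)+\langle F^\top\lambda_t,x-y_t\rangle$, and $\bar\phi\le\phi$. By (3) and (5),

$$b_tx_{t+1}=(b_t-1)x_t+z_{t+1},\qquad x_{t+1}-y_t=(z_{t+1}-z_t)/b_t.$$

Smoothness of $\phi$ and $b_t\delta_t=2\eta_t$ give

$$b_t\phi(x_{t+1})\le b_t\bar\phi(x_{t+1})+\frac{\|z_{t+1}-z_t\|^2}{4\eta_t}\le(b_t-1)\phi(x_t)+\bar\phi(z_{t+1})+\frac{\|z_{t+1}-z_t\|^2}{4\eta_t}.$$

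Convexity gives $b_t\tilde h(x_{t+1})\le(b_t-1)\tilde h(x_t)+\tilde h(z_{t+1})$. The objective in (4) is $1/\eta_{t+1}$-strongly convex, so

$$
\begin{aligned}
&(\bar\phi+\tilde h)(z_{t+1})+\langle s_t,z_{t+1}-u\rangle\\
&\qquad\le(\bar\phi+\tilde h)(u)+\frac{\|u-z_t\|^2-\|z_{t+1}-z_t\|^2}{2\eta_t}-\frac{\|u-z_{t+1}\|^2}{2\eta_{t+1}}.
\end{aligned}
$$

Adding these three inequalities and using $\bar\phi(u)\le\phi(u)$ proves (7).

To pass from $\psi_t$ to $\psi$, let $\varepsilon_t=\psi-\psi_t$. By (6), pointwise,

$$
\begin{aligned}
b_t\varepsilon_t-(b_{t+1}-1)\varepsilon_{t+1}&=(b_t-b_{t+1}+1)\varepsilon_t+(b_{t+1}-1)(\varepsilon_t-\varepsilon_{t+1})\\
&\le\tfrac12H^2\big[b_t\delta_t-(b_{t+1}-1)\delta_{t+1}\big].
\end{aligned}
$$

Since $\varepsilon_1(x_1)=0$ and $\varepsilon_T\le\delta_TH^2/2$, it follows that

$$
\begin{aligned}
\sum_{t=1}^T\big[b_t\varepsilon_t(x_{t+1})-(b_t-1)\varepsilon_t(x_t)\big]&\le\frac{H^2}2\Big(b_1\delta_1+\sum_{t=2}^T\delta_t\Big)\\
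&\le\eta_1H^2+\sum_{t=1}^T\frac{\eta_tH^2}{b_t}.
\end{aligned}
$$

Add this to the sum of (7) over $t$. Then use $\psi_t(u)\le\psi(u)$, $\|u-z_1\|\le D$, and

$$\langle s_t,z_t-z_{t+1}\rangle-\frac{\|z_{t+1}-z_t\|^2}{4\eta_t}\le\eta_t\tilde G^2.$$

This proves (8). ∎

### 4.1 Proof of Theorem 1

Inequality (8) charges the losses at $z_t$, whereas the learner plays $x_t$. Estimating this lag through the increments of $z_t$ would cost $B^2\tilde G^2\eta_t$ per round, which is no better than the subgradient method. Choosing the current decision as the comparator in (7) saves a factor $B$.

**Lemma 7.** Let $b_t=B$ and $\rho_t=\|z_{t+1}-x_t\|$. Then

$$\tilde G\sum_{t=1}^T\|z_t-x_t\|\le\tilde G\sum_{t=1}^T\rho_t\le\eta_1H^2+2B\tilde G^2\sum_{t=1}^T\eta_t.$$

*Proof.* We have $z_1=x_1$ and $\|z_{t+1}-x_{t+1}\|=(1-1/B)\rho_t$, which gives the first inequality. Setting $u=x_t$ in (7) yields

$$B\big[\psi_t(x_{t+1})-\psi_t(x_t)\big]+\frac{\rho_t^2}{2\eta_{t+1}}-\frac{\|z_t-x_t\|^2}{2\eta_t}\le\tilde G\rho_t.$$

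Sum over $t$. Since $\psi_1(x_1)=0$ and $\psi_T\ge0$, (6) shows that the first terms sum to at least $-B\delta_1H^2/2=-\eta_1H^2$. Using $1-(1-1/B)^2\ge1/B$ and $\eta_{t+1}\le\eta_t$, we obtain

$$\sum_{t=1}^T\frac{\rho_t^2}{2B\eta_t}\le\eta_1H^2+\tilde G\sum_{t=1}^T\rho_t.$$

Finally, $2\tilde G\rho_t\le\rho_t^2/(2B\eta_t)+2B\tilde G^2\eta_t$. Summing this inequality and substituting the previous one proves the claim. ∎

We now prove Theorem 1. When $b_t=B$,

$$\sum_{t=1}^T\big[B\psi(x_{t+1})-(B-1)\psi(x_t)\big]=B\psi(x_{T+1})+\sum_{t=1}^T\psi(x_t)\ge\sum_{t=1}^T\psi(x_t).$$

Also, $\tilde f_t(x_t)-\tilde f_t(u)\le\langle s_t,z_t-u\rangle+\tilde G\|z_t-x_t\|$. Hence (8), Lemma 7 and $H\le BG$ give

$$R_T\le\mathcal A+\tilde G\sum_{t=1}^T\rho_t\le\frac{D^2}{2\eta_1}+2\eta_1B^2G^2+4B\tilde G^2\sum_{t=1}^T\eta_t. \tag{9}$$

If $\mu=0$, then $\eta_t=\eta=D/(3G\sqrt{BT})$. Since $B\le T$, the right side is at most

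$$\frac{D^2}{2\eta}+6\eta BG^2T=3.5\,GD\sqrt{BT}.$$

If $\mu>0$, then $\sum_t\eta_t\le\mu^{-1}\log(1+T/B)\le\Lambda/\mu$. The three terms in (9) are at most $4BG^2/\mu$, $2BG^2/\mu$ and $36BG^2\Lambda/\mu$, and $\Lambda\ge1$.

The derivation of (9) applies to every initial segment, and its right side only decreases when the sum is shortened. ∎

**Remark 8 (more calls per round).** With $k$ calls to each oracle per round, Theorem 1 holds with $B_k$ in place of $B$ and with constants three times as large.

To see this, run (3)–(5) for $kT$ steps, tuned for the pair $(kB_k,kT)$. This is allowed because $H\le kB_kG$. Let $I_t$ be the $t$-th group of $k$ steps, with $I_0=\emptyset$. Play $\hat x_1=0$ and $\hat x_{t+1}=k^{-1}\sum_{\tau\in I_t}x_\tau$, and use $s_\tau=f_t'(\hat x_t)-\mu\hat x_t$ for all $\tau\in I_t$. Lemmas 6 and 7 still apply, since they use nothing about $s_\tau$ except $\|s_\tau\|\le\tilde G$.

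By convexity and $\psi\ge0$, we have $k\sum_t\psi(\hat x_t)\le\sum_\tau\psi(x_\tau)$. By (5), each $\tau\in I_t$ satisfies $\|\hat x_t-x_\tau\|\le(kB_k)^{-1}\sum_{\sigma\in I_{t-1}\cup I_t}\rho_\sigma$. Therefore $kR_T\le\mathcal A+3\tilde G\sum_\tau\rho_\tau$. This is at most three times the bound (9) for $(kB_k,kT)$. Dividing by $k$ proves the claim.

### 4.2 Proof of Theorem 2

Let $u$ minimize $\Phi$, and let $\Delta_t=\mathbb E\Phi(x_t)-\Phi(u)\ge0$. For the analysis, draw one more loss $f_{T+1}$. Since $z_{t+1}=x_{t+1}+(b_t-1)(x_{t+1}-x_t)$, convexity gives

$$\langle s_{t+1},z_{t+1}-u\rangle\ge b_t\tilde f_{t+1}(x_{t+1})-(b_t-1)\tilde f_{t+1}(x_t)-\tilde f_{t+1}(u).$$

Shifting the index changes only the two end terms, so

$$\sum_{t=1}^T\langle s_{t+1},z_{t+1}-u\rangle\le\sum_{t=1}^T\langle s_t,z_t-u\rangle+3\tilde GD.$$

The loss $f_{t+1}$ is independent of $(x_t,x_{t+1})$. Taking expectations in (8) therefore yields

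$$\sum_{t=1}^T\big[b_t\Delta_{t+1}-(b_t-1)\Delta_t\big]\le\mathcal A+3\tilde GD.$$

For $b_t=B+t/2$, the left side equals $b_T\Delta_{T+1}-B\Delta_1+\frac12\sum_{t=1}^T\Delta_t$. Since $\Delta_1\le f(0)-f(u)\le GD$, we conclude that

$$\bar R_T\le2\mathcal A+8B\tilde GD. \tag{10}$$

If $\mu=0$, then $\sum_t1/b_t\le2\log(1+T/(2B))\le2\Lambda$. With the constant step $\eta=1/\alpha$,

$$\mathcal A\le\frac{D^2}{2\eta}+3\eta G^2(T+B^2\Lambda)=3.5\,GD\sqrt{T+B^2\Lambda}.$$

If $\mu>0$, then $\sum_t\eta_t/b_t\le(2/\mu)\sum_t(B+t)^{-2}\le2/(\mu B)$. Hence $\mathcal A\le(7B+9\Lambda)G^2/\mu$, while $8B\tilde GD=48BG^2/\mu$. Substituting into (10) proves both bounds. ∎

### 4.3 Proof of Theorem 3

The adversary introduces a new loss direction every $L$ rounds. To gain from that direction without paying more to the regularizer, the learner must trace a hidden cycle, advancing one position per product. The direction changes before the cycle can be traced.

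Fix positive integers $L$ and $M$ with $LM\le T$, and put $n=kL$. Divide the first $LM$ rounds into $M$ blocks of length $L$. Let $d$ be a large multiple of $4n$, and let $Q$ be a Haar-distributed $d\times d$ orthogonal matrix. Label its columns $v_{i,j}$, where $1\le i\le d/(4n)$ and $j\in\mathbb Z_{4n}$. Define

$$Uv_{i,j}=v_{i,j+1},\qquad F=\frac{I-U}2,\qquad w_i=\frac1{\sqrt n}\sum_{j=0}^{n-1}v_{i,j},\qquad u_i=\frac1{\sqrt{4n}}\sum_{j=0}^{4n-1}v_{i,j}.$$

The matrix $U$ is orthogonal, $\|F\|\le1$, and $\operatorname{tr}U^j=0$ for $j\not\equiv0\pmod{4n}$. Each of the families $(w_i)$ and $(u_i)$ is orthonormal, and

$$Fu_i=0,\qquad\langle w_i,u_i\rangle=\tfrac12,\qquad\langle w_i,u_l\rangle=0\quad(l\ne i). \tag{11}$$

**Lemma 9.** There is a choice $d=O(k^4T^6)$ with the following property. Suppose that at the start of block $i$ the learner is told $v_{i,0},\dots,v_{i,n-1}$ and all $v_{l,j}$ with $l<i$. Suppose that its only other information about $Q$ during the blocks comes from $k$ products per round. Then there is a random variable $\gamma\ge0$ with $\mathbb E\gamma\le1/(100T)$ such that, for every $i\le M$ and every round $t$ of block $i$,

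$$\langle w_i,x_t\rangle\le4n\|Fx_t\|+2\gamma\|x_t\|. \tag{12}$$

*Proof.* Condition on the learner's internal randomness, and assume that it makes exactly $k$ queries before each decision.

*Step 1: revealing more information.* We maintain a list of revealed vectors, whose span is denoted by $K$. Every entry has the form $U^ja$, where $a$ is called a seed, and carries the label $(a,j)$ with $j\in\mathbb Z_{4n}$. The list grows in three ways.

- At the start of a block, we add the vectors that the learner is told. Their seeds are the vectors $v_{i,0}$.
- Whenever the learner names a vector $q$, as a query or as a decision, we add a unit seed $\zeta\in K^\perp$ such that $q\in K+\mathbb R\zeta$. It is chosen by a fixed measurable rule.
- After the seed of a query has been added, we add $Ua$ and $U^{-1}a$ for every vector $a$ then in the list, omitting repeated labels.

The list determines the answers $Fq$ and $F^\top q$. Hence every vector that the learner names is a function of the preceding list.

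There are at most $M+(k+1)T$ seeds. Let $W$ be the matrix whose columns are all the vectors $U^ja$, for all seeds $a$ and all $j\in\mathbb Z_{4n}$, whether listed or not. It has $N\le12k^2T^2$ columns. Let $d$ be the smallest multiple of $4n$ that is at least $6\cdot10^4N^2T^2$, and put

$$\gamma=\|W^\top W-I\|_{\rm Frobenius}.$$

*Step 2: invariance.* Let $\mathcal G$ be the group of orthogonal matrices that fix $K$ pointwise. We claim that, given the list, the law of $Q$ is invariant under $Q\mapsto OQ$ for every $O\in\mathcal G$.

This holds initially. Adding a learner's seed gives no new information and only shrinks $\mathcal G$. Any other new entry is $y(Q)=v_{i,j}$, or $y(Q)=U^{\pm1}a$ with $a$ already listed. Replacing $Q$ by $OQ$ replaces $U$ by $OUO^\top$. Thus $y(OQ)=Oy(Q)$ for all $O\in\mathcal G$.

By the induction hypothesis, given the old list we may write $Q=OQ'$ in law, where $O$ is Haar on $\mathcal G$ and independent of $Q'$. Given $Q'$ and the new entry $y$, the matrix $O$ is uniform on the coset $\{O\in\mathcal G:Oy(Q')=y\}$. Its law is therefore invariant under left multiplication by the stabilizer of $y$ in $\mathcal G$. That stabilizer is the new group, which proves the claim.

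*Step 3: near orthogonality.* The diagonal entries of $W^\top W$ equal $1$. Since $U$ is orthogonal, every off-diagonal entry is zero or has one of the forms

$$\langle\zeta,v_{i,j}\rangle,\qquad\langle\zeta,U^j\zeta'\rangle,\qquad\langle\zeta,U^j\zeta\rangle\quad(j\not\equiv0),$$

where $\zeta$ is a learner's seed and $\zeta'$ is an earlier one.

Condition on the list just before $\zeta$ is added, and let $p=\dim K^\perp$. Then $p\ge d/2\ge N^2$. By Step 2, we may replace $Q$ by $OQ$ with $O$ Haar on $\mathcal G$. In each of the three expressions, this replaces $\zeta$ by $\omega=O^\top\zeta$. The vector $\omega$ is uniform on the unit sphere of $K^\perp$ and independent of $Q$.

The first two expressions therefore have second moment at most $1/p$. For the third, let $S$ be the symmetric part of the compression of $U^j$ to $K^\perp$. Then $\|S\|\le1$. Also $|\operatorname{tr}S|\le\dim K\le N$, because $\operatorname{tr}U^j=0$. The fourth moments of the uniform measure on the sphere give

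$$\mathbb E_\omega\langle\omega,S\omega\rangle^2=\frac{(\operatorname{tr}S)^2+2\operatorname{tr}S^2}{p(p+2)}\le\frac3p.$$

Consequently $\mathbb E\gamma^2\le6N^2/d$, and so $\mathbb E\gamma\le1/(100T)$.

*Step 4: the unexplored part of the cycle.* Let $t$ lie in block $i$. No label with seed $v_{i,0}$ is listed before this block, and at most $n$ queries are made within it. So when $x_t$ is named, the only listed labels with this seed have $-n\le j\le2n-1$. The unit vector

$$w'=U^{2n}w_i=\frac1{\sqrt n}\sum_{j=2n}^{3n-1}v_{i,j}$$

uses none of these labels.

Once its own seed has been added, $x_t$ lies in the span of the list. Thus $x_t=W\xi$ and $w'=W\xi'$, where $\xi$ and $\xi'$ have disjoint supports and $\|\xi'\|=1$. If $\gamma\le1/2$, then $\|\xi\|\le\sqrt2\|x_t\|$, and

$$\langle w',x_t\rangle=\xi'^\top(W^\top W-I)\xi\le2\gamma\|x_t\|.$$

If $\gamma>1/2$, the same bound follows from the Cauchy–Schwarz inequality. Finally, $\|U^{2n}x_t-x_t\|\le2n\|Ux_t-x_t\|=4n\|Fx_t\|$, and

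$$\langle w_i,x_t\rangle=\langle w',U^{2n}x_t\rangle\le\langle w',x_t\rangle+\|U^{2n}x_t-x_t\|.$$

This proves (12). ∎

We now prove Theorem 3, starting with learners of the first kind.

Already with $g=0$ and one-dimensional i.i.d. losses, the pseudo-regret is $\Omega(GD\sqrt T)$ for convex losses [15] and $\Omega(G^2\mu^{-1}\log(eT))$ for strongly convex losses [9]. Expected regret is at least pseudo-regret, so these bounds also hold for an oblivious adversary. They prove the theorem when $B_k<4$, and they supply the terms $\sqrt T$ and $\Lambda$ in the i.i.d. column.

Assume therefore that $B_k\ge4$, and let

$$L=\lfloor B_k/4\rfloor\in[B_k/8,B_k],\qquad g=H\|\cdot\|.$$

Then $H\ge4kLG=4nG$. In every construction $\mathcal X$ is a ball about $0$, and $h$ is its indicator. The losses within a block depend only on information allowed by Lemma 9. We bound the expected regret over the random instance, which implies the same bound for some fixed instance.

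**Adversarial convex losses.** Take $M=\lfloor T/L\rfloor\ge T/(2L)$ and radius $D$. Let $f_t(x)=-G\langle w_i,x\rangle$ in block $i$, and let $f_t=0$ after the last block. By (12), the learner pays at least $-2\gamma GD$ in every round. By (11), the comparator $u=DM^{-1/2}\sum_{i\le M}u_i$ satisfies $Fu=0$ and pays $-GDL\sqrt M/2$ in total. Hence

$$\mathbb E\sum_{t=1}^T\big[f_t(x_t)+H\|Fx_t\|-f_t(u)\big]\ge GD\Big(\sqrt{LT/8}-\frac1{50}\Big)\ge\frac{GD\sqrt{LT}}4. \tag{13}$$

**Adversarial strongly convex losses.** We use quadratics centered at the current best decision, as in the unregularized game of [1]. Take the same $M$, put $a=G/3$, and let the radius be $a/\mu$. Define

$$c_0=0,\qquad c_i=\frac a{2\mu}\sum_{l=1}^i\frac{u_l}l.$$

These points lie in $\mathcal X$ and in the kernel of $F$. In block $i$ use

$$f_t(x)=-a\langle w_i,x\rangle+\frac\mu2\|x-c_{i-1}\|^2, \tag{14}$$

and after the last block use $\frac\mu2\|x-c_M\|^2$. All gradients have norm at most $3a=G$ on $\mathcal X$.

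By (12), the learner pays at least $-2\gamma a^2/\mu$ in every round. The comparator $c_M$ pays

$$L\sum_{i=1}^M\Big(-\frac{a^2}{4\mu i}+\frac{a^2}{8\mu}\sum_{l=i}^M\frac1{l^2}\Big)=-\frac{La^2}{8\mu}\sum_{i=1}^M\frac1i.$$

The harmonic sum is at least $\max\{1,\log(T/L)\}\ge\frac12\log(eT/L)$. Since $\frac18-\frac1{50}\ge\frac1{10}$, we obtain

$$\mathbb ER_T\ge\frac{La^2}{20\mu}\log(eT/L).$$

**I.i.d. strongly convex losses.** Take $M=1$, and use the loss (14) with $i=1$ in all $T$ rounds. A constant sequence is i.i.d. Here $\min\Phi\le\Phi(c_1)=-a^2/(8\mu)$. By (12), each of the first $L$ rounds contributes at least $a^2/(10\mu)$ to the pseudo-regret in expectation. Later rounds contribute nonnegative amounts. The pseudo-regret is therefore at least $La^2/(10\mu)$.

**I.i.d. convex losses.** Let $J=1+\lfloor\log_2(T/L)\rfloor$, so that $\frac12\log(eT/L)\le J\le T$. For $j=0,\dots,J-1$, take an independent copy of the construction with one block of length $L_j=2^jL$. Denote its matrix and vectors by $F^{(j)}$, $w^{(j)}$ and $u^{(j)}$. Let $F=\bigoplus_jF^{(j)}$, let the radius be $D$, and use in every round the loss

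$$f(x)=\sum_{j=0}^{J-1}a_j\Big(\frac D{2\sqrt J}-\langle w^{(j)},x^{(j)}\rangle\Big)_+,\qquad a_j=2^{-j-1}G.$$

This loss is $G$-Lipschitz. We have $\Phi\ge0$, with equality at the point whose components are $Du^{(j)}/\sqrt J$.

A product with $F$ or $F^\top$ makes one product in each component. So Lemma 9 applies to component $j$, with the other components treated as internal randomness of the learner. Since $4kL_ja_j\le H$, every round $t\le L_j$ satisfies

$$\mathbb E\Phi(x_t)\ge a_j\Big(\frac D{2\sqrt J}-\frac D{50T}\Big)\ge\frac{a_jD}{4\sqrt J}.$$

The intervals $(L_j/2,L_j]$ are disjoint, and the $j$-th contains at least $L_j/2$ rounds. Summing over them gives pseudo-regret at least $GDL\sqrt J/16$.

**Learners of the second kind.** Every matrix used above has the form $F=(I-U)/2$ with $U$ orthogonal. Replace it by the known isometry $F_0x=(x,x)/\sqrt2$, and replace $g$ by

$$\hat g(x',x'')=H\operatorname{dist}\big((x',x''),\{(v,Uv):v\in\mathbb R^d\}\big)=\frac H{\sqrt2}\|x''-Ux'\|.$$

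This function is $H$-Lipschitz, and $\hat g(F_0x)=H\|Fx\|$, so the objective is unchanged. The values and proximal points of $\hat g$ are determined by the projection onto the graph of $U$, which is

$$\tfrac12\big(x'+U^\top x'',\;Ux'+x''\big).$$

Each query can thus be simulated by two products. The bounds already proved apply with $2k$ in place of $k$, and $B_{2k}\ge B_k/2$. ∎

### 4.4 Proof of Theorem 4

A bound on the penalized regret does not by itself control the violation, because $R_T^{\rm c}$ may be very negative. We use any such surplus to pay for a larger penalty.

For part (a), run phases $j=0,1,\dots$. Phase $j$ restarts Algorithm 1 with $h$ the indicator of $\mathcal X$ and

$$B^{(j)}=4^jB,\qquad g=B^{(j)}G\operatorname{dist}(\cdot,\mathcal Z),$$

tuned for horizon $T$. A proximal step for $g$ takes one projection onto $\mathcal Z$. Put $\beta_j=4GD\sqrt{B^{(j)}T}=2^j\beta_0$.

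Fix a feasible $u$. Let $R^{(j)}$ and $V^{(j)}$ be the sums of $f_t(x_t)-f_t(u)$ and of $\operatorname{dist}(Fx_t,\mathcal Z)$ over the rounds of phase $j$. The phase ends after the first round in which $B^{(j)}GV^{(j)}\ge2\beta_j$. Checking this takes one further product and one further projection per round.

Provided that $B^{(j)}\le T$, Theorem 1 gives

$$R^{(j)}+B^{(j)}GV^{(j)}\le\beta_j.$$

A completed phase therefore has $R^{(j)}\le-\beta_j$. Since also $R^{(j)}\ge-2GDT$, it has $B^{(j)}\le T/4$. By induction, every phase that starts has $B^{(j)}\le T$.

If $J$ is the last phase, the total regret against $u$ is at most

$$\beta_J-\sum_{j<J}\beta_j=\beta_0=4GD\sqrt{BT}.$$

A single round contributes at most $D$ to the violation, because $0\in\mathcal Z$. Hence

$$V^{(j)}\le\frac{2\beta_j}{B^{(j)}G}+D\le9D\sqrt{T/B^{(j)}}=9\cdot2^{-j}D\sqrt{T/B}.$$

Summing over $j$ proves (a).

For part (b), use the adversarial convex construction of Section 4.3 with the given $L$ and $H=4kLG$. Its comparator satisfies $Fu=0$, so (13) gives

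$$\mathbb ER_T^{\rm c}+4kLG\,\mathbb EV_T\ge GD\sqrt{LT}/4.$$

Subtracting the assumed regret bound proves (b). ∎

### 4.5 Proof of Theorem 5

For the upper bound we rescale toward the origin, as in [13]. Run Algorithm 1 with $h$ the indicator of $\mathcal X$ and $g=\kappa G\operatorname{dist}(\cdot,\mathcal Z)$. Let $\sigma=D/\kappa$ and $\nu_t=\operatorname{dist}(Fx_t,\mathcal Z)$. Play

$$\hat x_t=\frac\sigma{\sigma+\nu_t}\,x_t\in\mathcal X,$$

and pass the linear loss with gradient $s_t=f_t'(\hat x_t)$ to the algorithm.

If $\nu_t=0$, then $\hat x_t$ is feasible. Otherwise, let $\pi_t$ be the projection of $Fx_t$ onto $\mathcal Z$. Then

$$F\hat x_t=\frac\sigma{\sigma+\nu_t}\,\pi_t+\frac{\nu_t}{\sigma+\nu_t}\cdot\frac{\sigma(Fx_t-\pi_t)}{\nu_t}$$

is a convex combination of two points of $\mathcal Z$, so $\hat x_t$ is again feasible. Moreover, $\|\hat x_t-x_t\|\le\kappa\nu_t$. For every feasible $u$ we obtain

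$$f_t(\hat x_t)-f_t(u)\le\langle s_t,x_t-u\rangle+g(Fx_t)-g(Fu).$$

Theorem 1 with $B=\kappa$ gives the upper bound.

If $\kappa<10k$, the lower bound is the classical $\Omega(GD\sqrt T)$. Otherwise, use the construction of Lemma 9 with $L=\lfloor\kappa/(10k)\rfloor$ and $M=\lfloor T/L\rfloor$. Decisions are pairs $(x,\tau)\in\mathbb R^d\times\mathbb R$ in the ball of radius $D$. The matrix is $\operatorname{diag}(F,1)$, and

$$\mathcal Z=\{(y,\tau):4n\|y\|\le\tau+D/2\}.$$

Since $5n\le\kappa/2$, this set contains the ball of radius $D/\kappa$. Use the loss $\frac G2(\tau-\langle w_i,x\rangle)$ in block $i$, and zero afterwards.

By (12), a feasible decision in a block has loss at least $-GD/4-\gamma GD$. The feasible comparator $\big(\frac D{2\sqrt M}\sum_{i\le M}u_i,\,-\frac D2\big)$ has loss $-GD/4-GD/(8\sqrt M)$ in each of these rounds. Thus

$$\mathbb ER_T^{\rm c}\ge GD\Big(\frac{L\sqrt M}8-\frac1{100}\Big)\ge\frac{GD\sqrt{LT}}{16}.$$

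Since $L\ge\kappa/(20k)$, this proves the theorem. ∎

## 5 Conclusions

We determined the dimension-free minimax regret of online learning with splitting oracles, for convex and strongly convex losses and for adversarial and i.i.d. data. Against an adversary, splitting costs as much as a feedback delay of $H/G$ rounds. Because the regret grows only with the square root of the penalty, a doubling scheme gives the optimal regret–violation frontier for linear constraints with no logarithmic loss.

The lower bounds concern oracle access in dimension polynomial in the horizon. They do not exclude faster methods for particular matrices whose structure can be used directly. The exact dependence on a fixed dimension, and the corresponding rates in non-Euclidean geometries, remain open.
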